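\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\def\E{\mathbb{E}}
\def\Lc{{\cal L}}
\def\eps{\varepsilon}
\newtheorem{lem}{Lemma}
\newtheorem{theo}{Theorem}
\newtheorem{rem}{Remark}
\newtheorem{pro}{Proposition}
\newtheorem{coro}{Corollary}
\newtheorem{hyp}{Assumption}
\newenvironment{pf}{\par\noindent{\bf Proof: }}{\hfill\mbox{$\diamond$}\medskip}

\begin{document}
\title{A Sharp Critical Rate for Investing on a Secured Credit Line}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract:}
We ask how cheap a credit line must be before a cash-constrained firm uses it to invest, in the dividend model of Pierre, Villeneuve and Warin. We find an explicit rate $\Lambda<r+\theta^2/4$ that depends only on the discount rate $r$ and the Sharpe ratio $\theta$ of the cash-flows. If borrowing costs at least $\Lambda$, then for every bounded concave technology and every positive proportional adjustment cost, a debt-free firm never borrows to invest. Nor does an indebted firm whose marginal unit of capital would earn its interest cost. The constant cannot be lowered. Below $\Lambda$ we exhibit technologies for which, when adjustment costs are small, a debt-free firm does invest on credit, and forbidding this divides the value of a small firm by an unbounded factor. Without adjustment costs, we find the exact range of rates for which the known no-borrowing solution holds for all technologies with a given initial productivity.\\

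\noindent{\it Keywords: Credit line, investment, dividend policy, singular control}\\
\noindent{\it JEL Classification numbers:} C61; G31; G35.\\
\noindent{\it MSC Classification numbers:} 91G50; 93E20.

\section{Introduction}

A firm with free access to equity should borrow to buy any asset whose expected return exceeds the interest rate. A firm that cannot issue shares is more cautious, because the asset also raises its risk of liquidation. This induced risk aversion is at the heart of the dividend models of Jeanblanc and Shiryaev \cite{js}, Radner and Shepp \cite{rs} and H\o jgaard and Taksar \cite{ht}. Its effect on investment has been studied by D\'ecamps and Villeneuve \cite{dv}, by Ly Vath, Pham and Villeneuve \cite{lpv} and, with a credit line and constant returns, by Bolton, Chen and Wang \cite{bcw}.

Pierre, Villeneuve and Warin \cite{pvw} combine a secured credit line with decreasing returns and proportional adjustment costs. They give two pieces of evidence that the line does not finance investment. First, when adjustment is free and the borrowing rate exceeds the expected return $b_0$ on the first unit of capital, they solve the problem, and the firm never borrows \cite[Proposition 7]{pvw}. Second, with a small adjustment cost, they observe numerically that the line is not used to invest \cite[Figure 3]{pvw}. Their sequel \cite{pvw2} treats finitely many firm sizes and proves the convergence of a numerical scheme. We know of no earlier work that locates the rate at which investment on credit begins in this model.

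Our objective is to find how far these two findings extend. The sufficient rate $b_0$ grows without bound with productivity. We show that it can be replaced by a smaller rate $\Lambda(b_0)$, which is bounded by an explicit constant $\Lambda$. Without adjustment costs, $\Lambda(b_0)$ is exactly the lowest rate that works for all technologies of initial return $b_0$. With any positive adjustment cost, a rate of at least $\Lambda(b_0)$ prevents a debt-free firm from investing on credit. The same holds for an indebted firm under any one of three conditions that rule out gambling for resurrection. Conversely, for every rate below $\Lambda$ we give technologies for which investment on credit is essential when adjustment costs are small. One of them uses the cash-flow parameters, the borrowing rate and the adjustment cost of \cite[Figure 3]{pvw}.

Mathematically, the problem is a degenerate two-dimensional singular control problem. Unlike in Federico and Pham \cite{fp}, no convexity is available to give a smooth fit, so we do not construct the free boundaries. We use only that the value function is the smallest supersolution, together with the link between superharmonic and concave functions \cite{dy,dk} and local modifications in the style of Perron's method \cite{is}. Two ideas come from portfolio theory. Fleming and Zariphopoulou \cite{fz} showed that an investor with power utility borrows only if the rate is low relative to a given risk aversion; here that risk aversion is endogenous. Our example keeps leverage in a band, as in Davis and Norman \cite{dn}. The main new step is a lower bound on the marginal value of cash, relative to firm value, that is uniform in the size of the firm and in the adjustment cost.

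Section 2 recalls the model and Section 3 states the results. Section 4 bounds the marginal value of cash. Sections 5 and 6 treat rates above and below the critical one, and Section 7 treats costless adjustment. The Appendix proves the verification lemma.

\section{The Model}

We use the investment model of \cite[Section 5]{pvw}. The firm has productive assets $K_t$ and book equity $X_t$. It holds cash $(X_t-K_t)^+$ and owes $(K_t-X_t)^+$ on its credit line. Given $\mu,\sigma,r>0$ and an adjustment cost $\gamma\in[0,1)$,
\[
\left\{
\begin{aligned}
dX_t&=\beta(K_t)(\mu\,dt+\sigma\,dB_t)-\alpha((K_t-X_t)^+)\,dt-\gamma(dI^+_t+dI^-_t)-dZ_t,\\
dK_t&=dI_t^+-dI_t^-.
\end{aligned}
\right.
\]
Cumulative investment $I^+$, disinvestment $I^-$ and dividends $Z$ are nondecreasing, right-continuous and adapted to the Brownian motion $B$. The following assumptions hold throughout.

\begin{hyp}\label{h1}
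The interest payment $\alpha$ is convex and $C^1$ on $[0,\infty)$, with $\alpha(0)=0$ and $\alpha'(0)>r$.
\end{hyp}
\begin{hyp}\label{h2}
The technology $\beta$ is bounded, concave and $C^1$ on $[0,\infty)$, with $\beta(0)=0$ and $\beta'>0$.
\end{hyp}

The firm is liquidated at $\tau_0=\inf\{t\ge0: X_t\le\gamma K_t\}$. A strategy is admissible if $K_t\ge0$ and $X_t\ge\gamma K_t$ on $[0,\tau_0]$. The shareholders' value is
\[
V^*(x,k)=\sup\E_{x,k}\int_{[0,\tau_0]}e^{-rt}\,dZ_t .
\]
We call an investment of size $h>0$ {\it optimal} at $(x,k)$ if $V^*(x-\gamma h,k+h)=V^*(x,k)$. We call a strategy {\it self-financed} if $I^+$ grows only at dates where $K_t\le X_t$. Such a strategy may still use the credit line to absorb losses. The supremum over self-financed strategies is denoted by $V^{\rm sf}$. Finally, we set
\[
\theta=\mu/\sigma,\qquad b_0=\mu\beta'(0).
\]

\section{The critical rate}

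\subsection{Definition and closed form}

For a marginal return $b>0$ and an interest rate $\lambda$, let
\[
Q(b,\lambda)=b+\lambda-2r-\theta^2\Big(1-\frac{\lambda^2}{b^2}\Big).
\]
The larger root of $Q(b,\cdot)$ is
\[
\ell(b)=\frac{b}{2\theta^2}\Big(\sqrt{(b-2\theta^2)^2+8r\theta^2}-b\Big).
\]
For $\lambda>0$, we have $Q(b,\lambda)\ge0$ if and only if $\lambda\ge\ell(b)$. Since $Q(b,b)=2(b-r)$, we have $\ell(r)=r$, and $\ell(b)<b$ exactly when $b>r$. Define
\[
\Lambda(b_0)=\max\{\ell(b): r\le b\le\max(b_0,r)\},\qquad \Lambda=\sup_{b\ge r}\ell(b).
\]

\begin{lem}
If $\theta^2\le r/2$, then $\Lambda=r$. Otherwise
\[
\Lambda=2\theta^2t^3,\quad\hbox{where } t\in(1/2,1)\hbox{ solves }\ 2t^3+3t^2=1+2r/\theta^2 .
\]
In both cases $\Lambda<r+\theta^2/4$.
\end{lem}
\begin{pf}
In the first case $Q(\cdot,r)$ is nondecreasing on $[r,\infty)$ and vanishes at $r$, so $\ell\le r$ there. In the second case $Q(\cdot,2\theta^2t^3)$ is minimal at $b=2\theta^2t^2$, where it equals $\theta^2(2t^3+3t^2-1)-2r=0$. Thus $\ell$ has maximum $2\theta^2t^3$, attained at this $b$, and $b>r$ because $\ell(b)<b$. Finally, $\Lambda-r=\theta^2(1-t)^2(1+2t)/2<\theta^2/4$.
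\end{pf}

The rate $\ell(b)$ stays bounded for a simple reason. A unit of capital that earns $b$ has volatility $b/\theta$. Its risk penalty is therefore quadratic in $b$, while its return is linear.

\subsection{Optimal use of the credit line}

\begin{theo}\label{above}
Let $0<\gamma<1$ and $\bar L=\inf\{L\ge0:\alpha'(L)\ge\Lambda(b_0)\}$.
\begin{enumerate}
\item An optimal investment at a debt-free state, $x\ge k$ with $x>0$, leaves a debt of at most $\bar L$. In particular it creates no debt if $\alpha'(0)\ge\Lambda(b_0)$.
\item Let $\gamma k<x<k$ and $\alpha'(k-x)\ge\Lambda(b_0)$. Assume one of the following:
\begin{itemize}
\item[(a)] $\mu\beta'(k)\ge(1+\gamma)\alpha'(k-x)$;
\item[(b)] $V^*(\cdot,k)$ is concave near $x$;
\item[(c)] $(1+\gamma)\beta(k')\ge2(1-\gamma)k'\beta'(k')$ for every $k'\ge k$ such that $\mu\beta'(k')<(1+\gamma)\alpha'(k')$.
\end{itemize}
Then there is $\eta>0$ such that, for every feasible $h>0$,
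\begin{equation}\label{loss}
V^*(x-\gamma h,k+h)\le V^*(x,k)-\eta h .
\end{equation}
\end{enumerate}
\end{theo}

Inequality \eqref{loss} excludes infinitesimal as well as lumpy investment. Under (a), the marginal unit earns at least its interest cost, and the firm still refuses it. Condition (c) holds at every state if $\gamma\ge1/3$. It also holds at every state for the specification used in \cite{pvw},
\begin{equation}\label{expo}
\alpha(L)=\lambda L,\qquad \beta(k)=\beta_{\max}\big(1-e^{-\beta'(0)k/\beta_{\max}}\big),
\end{equation}
when $b_0\ge4(1+\gamma)\lambda$, because then $k'\beta'(k')/\beta(k')<(\log4)/3<1/2$ at the sizes concerned.

\begin{theo}\label{below}
Assume $b_0>r$ and $\alpha'(0)<\ell(b_0)$. There are $\gamma_0>0$ and $0<p<p'<1$ such that, for each $\gamma\in[0,\gamma_0]$ and some $c,C>0$,
\[
V^*(x,0)\ge cx^p\quad\hbox{and}\quad V^{\rm sf}(x,0)\le Cx^{p'}\qquad\hbox{for }0<x\le1 .
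\]
Hence $V^*(x,0)/V^{\rm sf}(x,0)\to\infty$ as $x\to0$. If $0<\gamma\le\gamma_0$, there are arbitrarily small $x$ for which an optimal investment at $(x,0)$ creates debt.
\end{theo}

The two theorems together give the following characterization.

\begin{coro}
Fix $\mu,\sigma,r$ and $\alpha$. Optimal investment at a debt-free state creates no debt, for all technologies and all $\gamma\in(0,1)$, if and only if $\alpha'(0)\ge\Lambda$.
\end{coro}

For $\gamma=0$, the schedule $\alpha(L)+b_0L$ lies in the no-borrowing regime solved in \cite[Proposition 7]{pvw}. The next theorem gives the exact extent of that regime.

\begin{theo}\label{free}
Let $\gamma=0$, and fix $\alpha$ and $b_0>r$. The schedules $\alpha(L)$ and $\alpha(L)+b_0L$ give the same value function for every technology with $\mu\beta'(0)=b_0$ if and only if $\alpha'(0)\ge\Lambda(b_0)$.
\end{theo}

For instance, \cite[Figure 5]{pvw} takes $\mu=0.25$, $r=0.02$ and $\beta'(0)=2$, so the condition $\alpha'(0)>b_0$ asks for a rate above $50\%$. With $\sigma=0.6$ we find $\Lambda\approx5.7\%$, and with $\sigma=0.3$ we find $\Lambda\approx18.7\%$. The rate of $8\%$ used with $\sigma=0.3$ in \cite[Figure 3]{pvw} is thus below $\Lambda$, and the outcome there depends on the technology.

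\begin{pro}\label{numbers}
Take \eqref{expo} with any $\beta_{\max}>0$, and let $\mu=0.25$, $r=0.02$, $\sigma=0.3$, $\lambda=0.08$ and $\gamma=5\cdot10^{-4}$.
\begin{itemize}
\item If $\beta'(0)\ge7$, then \eqref{loss} holds at every state with $\gamma k<x<k$.
\item If $\beta'(0)=1/2$, the conclusions of Theorem \ref{below} hold with $p=4/25$ and $p'=1/6$.
\end{itemize}
\end{pro}

\begin{rem}
We leave two questions open. First, $\Lambda$ is sharp over all adjustment costs together, but we do not compute the best constant for one fixed $\gamma>0$. Second, when (a), (b) and (c) all fail, we do not exclude that an indebted firm buys capital earning less than its interest cost in order to gamble.
\end{rem}

\section{Bounding the marginal value of cash}

\subsection{Supersolutions}

We measure equity and assets at replacement cost:
\[
w=x+\gamma k,\quad \kappa=(1+\gamma)k,\quad \eps=\frac{2\gamma}{1+\gamma},\quad g(\kappa)=\mu\beta\Big(\frac{\kappa}{1+\gamma}\Big),\quad \bar g=\sup g .
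\]
Write $V(w,\kappa)=V^*(x,k)$. The debt is $(\kappa-w)^+$ and the state space is $S=\{\kappa\ge0,\ w\ge\eps\kappa\}$, with interior $O$. A purchase moves the state to $(w,\kappa+h)$, and a sale moves it to $(w-\eps h,\kappa-h)$. Note that $g'\le b_0$. The drift and the generator are
\[
d(w,\kappa)=g(\kappa)-\alpha((\kappa-w)^+),\qquad
\Lc_\kappa\varphi=d(w,\kappa)\varphi'+\frac{g(\kappa)^2}{2\theta^2}\varphi''-r\varphi .
\]

For $\kappa>0$, a function $F$ on an open interval is {\it $\kappa$-superharmonic} if, on each compact subinterval, it dominates the solution of $\Lc_\kappa f=0$ with the same end values. This means that $F/f_0$ is a concave function of $f_1/f_0$, where $f_0>0$ and $f_1$ are independent solutions \cite{dy,dk}. We use the following consequences.
\begin{itemize}
\item The property is local and is preserved by minima. It implies that $F$ is locally Lipschitz with one-sided derivatives $F'_-\ge F'_+$.
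\item For $q\in[F'_+(w_0),F'_-(w_0)]$, the solution with value $F(w_0)$ and slope $q$ at $w_0$ lies above $F$.
\item For continuous $F$, the property is equivalent to $\Lc_\kappa F\le0$ in the sense of distributions. It is also equivalent to $\Lc_\kappa\varphi(w)\le0$ whenever a $C^2$ function $\varphi$ touches $F$ from below at $w$. So it holds if $F$ is locally touched from above, at each point, by a $\kappa$-superharmonic function.
\end{itemize}

A {\it supersolution} is a function $W:O\to[0,\infty)$, bounded on bounded sets, such that for all $h>0$ and all arguments in $O$:
\begin{itemize}
\item[(D)] $W(w+h,\kappa)\ge W(w,\kappa)+h$;
\item[(P)] $W(w,\kappa)\ge W(w,\kappa+h)$;
\item[(S)] $W(w,\kappa)\ge W(w-\eps h,\kappa-h)$;
\item[(H)] $W(\cdot,\kappa)$ is $\kappa$-superharmonic.
\end{itemize}
These correspond to dividends, purchases, sales and waiting. A supersolution is continuous in $w$ by (H), and then jointly continuous by (P) and (S). The next lemma is proved in the Appendix.

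\begin{lem}\label{verif}
The function $V$ is a supersolution, and $w-\eps\kappa\le V\le w+\bar g/r$. If $W$ is a supersolution, then $V(z)\le\limsup_{O\ni z'\to z}W(z')$ for all $z\in S$. The same bound holds for $V^{\rm sf}$ if $W$ is continuous and (P) is only required for $\kappa+h\le w$.
\end{lem}

\subsection{Two comparison lemmas}

On $O$, define the value of the firm in units of marginal cash,
\[
u(w,\kappa)=\frac{V(w,\kappa)}{\partial_w^-V(w,\kappa)},
\]
where $\partial_w^-$ is the left derivative. By (D), $u\le V$.

\begin{lem}\label{power}
Let $\bar u$ be affine, with $\bar u(0)\ge0$ and slope $m\ge1$. Assume that
\begin{equation}\label{ric}
d(w,\kappa)-\frac{(m-1)g(\kappa)^2}{2\theta^2\bar u(w)}\le r\bar u(w)\qquad\hbox{for all }w,\kappa>0 .
\end{equation}
Then $u(w,\kappa)\le\bar u(w)$ on $O$.
\end{lem}
\begin{pf}
The function $\psi=\bar u^{1/m}$ is increasing and concave, and $\psi/\psi'=\bar u$. Inequality \eqref{ric} says that $\Lc_\kappa\psi\le0$ for all $\kappa$. Fix $w_0>0$. Set $W=V$ for $w\ge w_0$ and
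\[
W(w,\kappa)=\psi(w)\min_{w\le v\le w_0}\frac{V(v,\kappa)}{\psi(v)}\qquad\hbox{for }w\le w_0 .
\]
Then $W\le V$, and we claim that $W$ is a supersolution. Property (P) is inherited from $V$. So is (S), because $\psi(w)/\psi(v)\ge\psi(w-\eps h)/\psi(v-\eps h)$ for $w\le v$.

We check (H) at a point $(w,\kappa)$, together with (D) between $w_1<w$ and $w$. If $W(w,\kappa)=V(w,\kappa)$, both follow from $W\le V$. Otherwise the minimum $C$ is attained at some $v>w$. Then $C\psi\ge W(\cdot,\kappa)$ to the left of $v$, with equality at $w$, which gives (H). Moreover
\[
C\psi(v)-C\psi(w)\ge V(v,\kappa)-V(w,\kappa)\ge v-w .
\]
By concavity, $C\psi(w)-C\psi(w_1)\ge w-w_1$, which gives (D).

Lemma \ref{verif} now yields $V(w,\kappa)\le\psi(w)V(w_0,\kappa)/\psi(w_0)$ for $w\le w_0$. Comparing left derivatives at $w_0$ gives the result.
\end{pf}

Call $(w_0,\kappa)$ a {\it payout point} if $V(w,\kappa)\le V(w_0,\kappa)+w-w_0$ for all $w>\eps\kappa$.

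\begin{lem}\label{drift}
Let $D$ be affine and nondecreasing, with $D(0)\ge0$ and $d(w,\kappa)\le D(w)$ for all $w,\kappa>0$. Then each $(w_0,\kappa)\in O$ either satisfies $ru(w_0,\kappa)\le D(w_0)$ or is a payout point.
\end{lem}
\begin{pf}
Let $M=D/r$. If $M'\ge1$, apply Lemma \ref{power} with $\bar u=M$. Suppose $M'<1$. Extend $V$ by zero to $0\le w\le\eps\kappa$, and let
\[
C(\kappa)=\inf_{v\ge0}\big[\max(V(v,\kappa),M(v))-v\big],\qquad W=\min(V,\,w+C(\kappa)).
\]
We have $C(\kappa)\ge-\eps\kappa$, so $W\ge0$. Property (D) is clear, and (P) holds because $C$ is nonincreasing. Replacing $v$ by $(v-\eps h)^+$ shows that $C(\kappa-h)\le C(\kappa)+\eps h$, which gives (S).

Suppose $w+C(\kappa)<V(w,\kappa)$. By (D), the infimum may then be restricted to $v<w$. Since $M(v)-v$ decreases, $w+C(\kappa)\ge M(w)$. Thus $\Lc_\kappa(w+C(\kappa))\le d-D\le0$ on the set $\{W<V\}$, which gives (H). Hence $V\le w+C(\kappa)$.

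If $V(w_0,\kappa)\ge M(w_0)$, then $C(\kappa)\le V(w_0,\kappa)-w_0$ and we have a payout point. Otherwise $u\le V<M$ at $(w_0,\kappa)$.
\end{pf}

\subsection{The main estimate}

We apply these lemmas to the tangent lines of $g$ and $\alpha$.

\begin{pro}\label{key}
Let $(w_0,\kappa_1)\in O$ and $\kappa_0\ge w_0$. Set
\[
L=\kappa_0-w_0,\quad b=g'(\kappa_0),\quad y=\frac{g(\kappa_0)}{b},\quad N=d(w_0,\kappa_0)-ru(w_0,\kappa_1).
\]
Let $\lambda>r$ satisfy $\alpha(l)\ge\alpha(L)+\lambda(l-L)$ for all $l\ge0$.
\begin{itemize}
\item[(i)] If $\ell(b)\le\lambda\le b$, then $2N\ge(b-\lambda)y$, with strict inequality when $L>0$.
\item[(ii)] If $b\le\lambda$, then $N\ge-(\lambda-b)L$ or $(w_0,\kappa_1)$ is a payout point.
\end{itemize}
\end{pro}
\begin{pf}
Let $A=\alpha(L)$ and $Y(w)=y+w-w_0$. We have $A\le\lambda L$. Concavity of $g$ gives $y\ge\kappa_0$, so $Y(w)\ge L+w$. For all $w,\kappa>0$, writing $z=g(\kappa)$,
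\begin{equation}\label{tang}
z\le b\,(Y(w)-L+\kappa-w),\qquad \alpha((\kappa-w)^+)\ge A+\lambda((\kappa-w)^+-L).
\end{equation}

(i) Put $D=\lambda Y-A$, so that $D(w)\ge\lambda w$. By \eqref{tang}, $d\le(1-\lambda/b)z+D$.

Suppose first that $b>\lambda$. Take $\bar u=(b+\lambda)D/(2r\lambda)$, whose slope is $m=(b+\lambda)/(2r)>1$. Maximizing over $z$ and then using $Q(b,\lambda)\ge0$,
\[
\Big(1-\frac\lambda b\Big)z-\frac{(m-1)z^2}{2\theta^2\bar u}
\le\frac{\theta^2(1-\lambda/b)^2}{b+\lambda-2r}\,r\bar u
\le\frac{b-\lambda}{b+\lambda}\,r\bar u=r\bar u-D .
\]
So \eqref{ric} holds. Lemma \ref{power} gives $2ru(w_0,\kappa_1)\le(b+\lambda)(y-A/\lambda)$, that is,
\[
2N\ge(b-\lambda)(y+A/\lambda).
\]
This proves the claim, since $A>0$ when $L>0$.

If $b=\lambda$, take $\bar u=(1-\eta)D/r$ with $\eta>0$ small. When $z\le r\bar u$, inequality \eqref{ric} follows from $d\le z$. When $z>r\bar u$, the term subtracted in \eqref{ric} is at least $((1-\eta)\lambda-r)(1-\eta)D/(2\theta^2)\ge\eta D$, so \eqref{ric} follows from $d\le D$. Hence $N\ge\eta D(w_0)>0$.

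(ii) By \eqref{tang}, $d\le b(Y-L)+\lambda L-A$. The right side is affine, increasing and nonnegative for $w\ge0$, and it equals $d(w_0,\kappa_0)+(\lambda-b)L$ at $w_0$. Lemma \ref{drift} concludes.
\end{pf}

\section{Investment above the critical rate}

In this section $\eps>0$. In the region $\kappa>w$ we have
\begin{equation}\label{dk}
\partial_\kappa\Lc_\kappa\varphi=\big(g'(\kappa)-\alpha'(\kappa-w)\big)\varphi'+\frac{g(\kappa)g'(\kappa)}{\theta^2}\varphi''.
\end{equation}
The next lemma turns a negative marginal flow into a loss of value.

\begin{lem}\label{bump}
Let $\eps\kappa_1<w_0<\kappa_1$. Let $\varphi$ be a $C^2$ function with $\varphi(w_0)=V(w_0,\kappa_1)$, such that $\varphi\ge V(\cdot,\kappa_1)$ and $\Lc_{\kappa_1}\varphi\le0$ near $w_0$. Assume that
\begin{equation}\label{quot}
\sup_{\kappa_1<\kappa\le w_0/\eps}\frac{(\Lc_\kappa\varphi-\Lc_{\kappa_1}\varphi)(w_0)}{\kappa-\kappa_1}<0 .
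\end{equation}
Then there is $\eta>0$ such that $V(w_0,\kappa)\le V(w_0,\kappa_1)-\eta(\kappa-\kappa_1)$ for $\kappa_1\le\kappa\le w_0/\eps$.
\end{lem}
\begin{pf}
By (D), $\varphi'(w_0)\ge1$. The quotient in \eqref{quot} is an average of \eqref{dk}, so it is continuous in $(w,\kappa)$ up to $\kappa=\kappa_1$. We can therefore choose $c>0$ and $J=[w_0-\rho,w_0+\rho]\subset(\eps\kappa_1,\kappa_1)$ such that $\varphi\ge V(\cdot,\kappa_1)$ and $\varphi'\ge1/2$ on $J$, and
\[
\Lc_\kappa\varphi\le-c(\kappa-\kappa_1)\quad\hbox{on the bounded set }\Gamma=\{(w,\kappa)\in O:w\in J,\ \kappa\ge\kappa_1\}.
\]
Let $\chi$ be smooth and supported in the interior of $J$, with $0\le\chi\le1$ and $\chi(w_0)=1$. For small $\eta\in(0,\eps)$, the function $G=\varphi(w)-\eta(\kappa-\kappa_1)\chi(w)$ satisfies on $\Gamma$
\[
\Lc_\kappa G\le0,\qquad G_\kappa\le0,\qquad \eps G_w+G_\kappa\ge0,\qquad G\ge w-\eps\kappa .
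\]
By (P), $G\ge V$ wherever $\kappa=\kappa_1$ or $\chi=0$. So the function $U$, equal to $\min(V,G)$ on $\Gamma$ and to $V$ elsewhere, satisfies (P), (S) and (H). To restore (D), set
\[
W(w,\kappa)=\inf_{v\ge w}\,[U(v,\kappa)+w-v].
\]
Then $w-\eps\kappa\le W\le U$, and $W$ satisfies (D), (P) and (S).

It remains to check (H) at a point $(w,\kappa)$ where $W<U$. There $\kappa>\kappa_1$, and the infimum is attained at some $v\in(w,w_0+\rho]$. The line $T$ of slope one through $(v,U(v,\kappa))$ touches $U(\cdot,\kappa)$ from below at $v$, so $\Lc_\kappa T(v)\le0$. To the left of $v$ the firm is in debt, so $\Lc_\kappa T$ has derivative $\alpha'-r>0$. Hence $T$ is $\kappa$-superharmonic there. As $T$ touches $W(\cdot,\kappa)$ from above at $w$, (H) holds.

Lemma \ref{verif} gives $V\le W\le G$ on $\Gamma$, which is the claim for $\kappa<w_0/\eps$. At $\kappa=w_0/\eps$ the value is zero, and the claim follows from $\eta<\eps$.
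\end{pf}

\noindent{\bf Proof of Theorem \ref{above}:}
We begin with the second statement. Let $(w_0,\kappa_1)$ be the state, $F=V(\cdot,\kappa_1)$ and $q=F'_-(w_0)$. For $\kappa\ge\kappa_1$, let $L,b,y,N$ be as in Proposition \ref{key} with $\kappa_0=\kappa$, and let $\lambda=\alpha'(L)$. Whenever $b\ge\lambda$ we have $r<b\le b_0$, so $\ell(b)\le\Lambda(b_0)\le\lambda$ and part (i) applies. Put $R=2\theta^2N/g^2$, viewed as a function of $\kappa$. Then
\begin{equation}\label{Rp}
R'(\kappa)=\frac{2\theta^2b}{g^3}\big[(b-\lambda)y-2N\big].
\end{equation}
Let $f\ge F$ solve $\Lc_{\kappa_1}f=0$ with $f(w_0)=F(w_0)$ and $f'(w_0)=q$. Then
\begin{equation}\label{Lf}
f''(w_0)=-qR(\kappa_1),\qquad \Lc_\kappa f(w_0)=\frac{q\,g(\kappa)^2}{2\theta^2}\big(R(\kappa)-R(\kappa_1)\big).
\end{equation}
In each case we exhibit a function to which Lemma \ref{bump} applies.

{\it Case (a).} Here $b\ge\lambda$ at $\kappa_1$, so $2N>(b-\lambda)y\ge0$ and $R(\kappa_1)>0$. By \eqref{dk},
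\[
\partial_\kappa\Lc_\kappa f(w_0)\le q\Big[g'(\kappa)\Big(1-\frac{g(\kappa)R(\kappa_1)}{\theta^2}\Big)^+-\alpha'(\kappa-w_0)\Big].
\]
The bracket is nonincreasing in $\kappa$, and at $\kappa_1$ it equals $(b-2N/y)^+-\lambda<0$. Take $\varphi=f$.

{\it Case (b).} We only use that $F$ is {\it concave at $w_0$}, in the sense that for some $\tilde q$,
\[
F(w)\le F(w_0)+\tilde q(w-w_0)+o((w-w_0)^2).
\]
Then $\tilde q\in[F'_+(w_0),F'_-(w_0)]$ and $\tilde q\ge1$. By case (a), we may assume $b<\lambda$ at $\kappa_1$. Let $\tilde f\ge F$ be the solution with value $F(w_0)$ and slope $\tilde q$ at $w_0$. If $\tilde f''(w_0)\le0$, take $\varphi=\tilde f$. Otherwise take
\[
\varphi=F(w_0)+\tilde q(w-w_0)+\delta(w-w_0)^2/2,\qquad 0<\delta<\tilde f''(w_0),
\]
so that $\Lc_{\kappa_1}\varphi(w_0)<0$. In both cases $\varphi''(w_0)\le\delta$, with $\delta$ as small as we wish. For $\kappa\ge\kappa_1$, expression \eqref{dk} at $w_0$ is then at most $g'(\kappa_1)-\alpha'(\kappa_1-w_0)+\bar gb_0\delta/\theta^2<0$.

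{\it Case (c).} If $(w_0,\kappa_1)$ is a payout point, then $F$ is concave at $w_0$ and case (b) applies. Assume it is not, and let $\kappa=(1+\gamma)k'\in[\kappa_1,w_0/\eps)$. If $b\ge\lambda$, then $R'(\kappa)<0$ by \eqref{Rp} and Proposition \ref{key}(i). If $b<\lambda$, note that $L<(1-\gamma)k'$, so condition (c) gives $2L<y$. Proposition \ref{key}(ii) then yields
\[
(b-\lambda)y-2N\le(\lambda-b)(2L-y)<0 .
\]
Thus $R'<0$ on $[\kappa_1,w_0/\eps)$, and \eqref{Lf} gives \eqref{quot} for $\varphi=f$.

We now prove the first statement. If it fails, (P) shows that $V(w_0,\cdot)$ is a positive constant on an interval $[w_0,\kappa_e]$ with $\kappa_e>w_0+\bar L$. Choose $\kappa_1\in(w_0+\bar L,\kappa_e)$. If $b\ge\lambda$ at $\kappa_1$, case (a) gives a contradiction.

Otherwise let $\kappa_2<\kappa_1$ maximize $d(w_0,\cdot)$ on $[w_0,\kappa_1]$. At $\kappa_2$ we have $b\le\lambda$ and $(\lambda-b)L=0$. Apply Proposition \ref{key}(ii) with both sizes equal to $\kappa_2$. Either $(w_0,\kappa_2)$ is a payout point, or $N\ge0$ and the majorant in \eqref{Lf}, built at $\kappa_2$, has $f''(w_0)\le0$. In both cases $V(\cdot,\kappa_2)$ is concave at $w_0$. So is $V(\cdot,\kappa_1)$, which lies below it and touches it at $w_0$. Case (b) now gives a contradiction.\hfill$\diamond$

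\section{Investment below the critical rate}

In this section $\lambda=\alpha'(0)$. For a leverage $\pi\ge0$ and $0<p<1$, define the risk-adjusted growth rate
\[
H_b(\pi,p)=b\pi-\lambda(\pi-1)^+-\frac{(1-p)b^2\pi^2}{2\theta^2}.
\]

\subsection{A leveraged strategy}

Our lower bound corresponds to resetting the leverage $\kappa/w$ to $\pi$ each time $w$ has moved by a fraction $\Delta$.

\begin{lem}\label{low}
Let $b=g'(0)$, $0<p<1$, $0<\Delta<1-\eps\pi$, $\pi>1+\Delta$ and $\nu\ge0$. Put $\phi(\xi)=\xi^p-\nu(\xi-1)^2$ and $\Delta'=\Delta/(1-\eps\pi)$. Assume that $\phi(1-\Delta)\le(1-\Delta')^p$ and
\begin{equation}\label{sub}
\big(b\pi-\lambda(\pi-\xi)\big)\phi'+\frac{b^2\pi^2}{2\theta^2}\phi''-r\phi>0\qquad\hbox{for }|\xi-1|\le\Delta .
\end{equation}
Then $V(w,0)\ge cw^p$ on $(0,1]$ for some $c>0$.
\end{lem}
\begin{pf}
As $w\to0$, we have $g(\pi w)/w\to b\pi$ and $\alpha(w(\pi-\xi))/w\to\lambda(\pi-\xi)$ uniformly. So there is $\bar w>0$ such that, for $w\le\bar w$, the function $\phi_w(v)=w^p\phi(v/w)$ satisfies $\Lc_{\pi w}\phi_w>0$ on $J_w=[(1-\Delta)w,(1+\Delta)w]$.

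Let $E(w)=V(w,\pi w)-cw^p$, with $c>0$ so small that $E\ge0$ on $[\bar w,(1+\Delta)\bar w]$. Suppose that the infimum $m$ of $E$ over $(0,(1+\Delta)\bar w]$, which is finite, is negative.

For $w\le\bar w$, the function $V(\cdot,\pi w)-c\phi_w$ is $\pi w$-superharmonic on $J_w$ and equals $E(w)$ at $w$. At the right end of $J_w$ it is at least $E((1+\Delta)w)$, by (P). At the left end it is at least $E((1-\Delta')w)$, by (S) with $h=\pi\Delta'w$. Hence $E(w)\ge m\,\E[e^{-r\tau_w}]$, where $\tau_w$ is the exit time from $J_w$ of the uncontrolled process started at $w$.

Divided by $w$, this process has uniformly bounded coefficients on $[1-\Delta,1+\Delta]$. Thus $\E[e^{-r\tau_w}]\le\vartheta$ for some $\vartheta<1$ independent of $w$. This gives $m\ge\vartheta m$, a contradiction.

Therefore $V(w,0)\ge V(w,\pi w)\ge cw^p$ for $w\le\bar w$. Since $V(w,0)\ge w$, decreasing $c$ extends the bound to $(0,1]$.
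\end{pf}

For $\nu=0$, the left side of \eqref{sub} equals
\begin{equation}\label{nu0}
p\,\xi^p\big(H_b(\pi/\xi,p)-r/p\big).
\end{equation}

\subsection{Self-financed strategies}

A self-financed firm can still become leveraged through losses, so the upper bound must depend on $\kappa$.

\begin{lem}\label{up}
Let $b\ge g'(0)$ and $0<p_0<p'<1$. Let $n$ be continuous and piecewise affine on $(0,\infty)$, with slopes at least $1$. Assume that $\xi/p'\le n(\xi)\le\xi/p_0$, that $n(\xi)=\xi/p'$ for $\xi\ge1$, and that away from the break points
\begin{equation}\label{sup}
\zeta-\lambda(1-\xi)^+-\frac{(n'(\xi)-1)\zeta^2}{2\theta^2n(\xi)}-rn(\xi)\le0\qquad\hbox{for }0\le\zeta\le b .
\end{equation}
Then $V^{\rm sf}(w,0)\le Cw^{p'}$ on $(0,1]$ for some $C$.
\end{lem}
\begin{pf}
Let $\xi=w/\kappa$ and $U(w,\kappa)=\kappa^{p'}\exp\int_1^\xi ds/n(s)$. Then $U=w^{p'}$ for $\kappa\le w$, and $U_\kappa=U(p'-\xi/n)/\kappa\ge0$. So $U\ge w^{p'}$, and for $w\le1$,
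\[
U_w=\frac{U}{\kappa n}\ge\frac{p_0U}{w}\ge p_0 .
\]
Moreover, $\Lc_\kappa U/(\kappa U_w)$ is at most the left side of \eqref{sup} with $\zeta=g(\kappa)/\kappa$.

Take $C>\max(1/p_0,1+\bar g/r)$. Let $W=\min(CU,w+\bar g/r)$ for $w\le1$, and $W=w+\bar g/r$ for $w>1$. This function is continuous and satisfies (D), (S) and (H). It satisfies (P) when $\kappa+h\le w$. Lemma \ref{verif} concludes.
\end{pf}

On a piece where $n(\xi)=\xi/s$, write $\zeta=b\pi\xi$ with $\pi\le1/\xi$. The left side of \eqref{sup} is then at most
\begin{equation}\label{ray}
\xi\big(H_b(\pi,s)-r/s\big).
\end{equation}

\begin{lem}\label{jump}
Let $\eps>0$, $b\ge g'(0)$ and $0<p<p'<1$. Assume that $V(w,0)\ge cw^p$ on $(0,1]$ and that $H_b(\pi,p')\le r/p'$ for $0\le\pi\le1$. Then for each $\bar w>0$ there are $w\in(0,\bar w]$ and $\kappa>w$ with $V(w,\kappa)=V(w,0)$.
\end{lem}
\begin{pf}
Suppose instead that $V(w,\kappa)<V(w,0)$ whenever $0<w\le\bar w$ and $\kappa>w$. For $a>0$ let $\psi=(w+a)^{p'}$. If $\kappa\le w+a$, then $g(\kappa)=b\pi(w+a)$ with $\pi\le1$, so $\Lc_\kappa\psi(w)\le0$.

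Let $C_a$ be the supremum of $V/\psi$ over $S\cap\{w\le\bar w\}$. It is finite, and $C_a\ge ca^p/(2a)^{p'}\to\infty$ as $a\to0$. Fix $a<\bar w$ such that
\begin{equation}\label{big}
C_a\psi'(\bar w)>1,\qquad C_a\psi(\bar w)>\bar w+\bar g/r .
\end{equation}
For each $w_*\in[\eps a,\bar w]$, choose $\kappa_*$ with $w_*<\kappa_*<\min(w_*+a,w_*/\eps)$. Then $V(w_*,\kappa_*)<C_a\psi(w_*)$. For $w$ near $w_*$ and $\kappa\ge w+a$, we have $V(w,\kappa)\le V(w,\kappa_*)$. By continuity and compactness there is $C<C_a$, still satisfying \eqref{big}, such that $V\le C\psi$ on $S\cap\{w\le\bar w,\ \kappa\ge w+a\}$.

Let $W=\min(V,C\psi)$ for $w\le\bar w$, and $W=V$ otherwise. It differs from $V$ only where $w<\bar w$ and $\kappa<w+a$, so it is a supersolution. Lemma \ref{verif} gives $V\le C\psi$ for $w\le\bar w$, contradicting $C<C_a$.
\end{pf}

\subsection{The examples}

\noindent{\bf Proof of Theorem \ref{below}:}
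Let $b=b_0$, so that $\lambda<\ell(b)<b$. Let $M(s)=\max_\pi H_b(\pi,s)$. The continuous function $sM(s)$ increases from $0$ to $\infty$ on $(0,1)$, so $p_0M(p_0)=r$ for a unique $p_0$.

The maximizer of $H_b(\cdot,s)$ exceeds $1$ exactly when $s>\hat p=1-\theta^2(b-\lambda)/b^2$. If $\hat p>0$, the maximizer at $\hat p$ is $1$, and
\[
\hat pM(\hat p)=\hat p\,\frac{b+\lambda}{2}=r+\frac{Q(b,\lambda)}{2}<r .
\]
So $p_0>\hat p$ in all cases, and the maximizer $\pi^*$ at $p_0$ exceeds $1$. By strict concavity,
\begin{equation}\label{gap}
\max_{0\le\pi\le1}H_b(\pi,p_0)<r/p_0 .
\end{equation}

For small $\delta>0$, define $p'$ by $1/p'=1/p_0-\delta^2$. Let $n$ equal $\xi/p_0$ on $(0,1-\delta]$, have slope $1/p_0-\delta$ on $[1-\delta,1]$, and equal $\xi/p'$ on $[1,\infty)$. We check \eqref{sup} on each piece.
\begin{itemize}
\item On the first piece, it follows from \eqref{ray} and the definition of $p_0$.
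\item On the second, its left side tends uniformly to $H_b(\zeta/b,p_0)-r/p_0$ as $\delta\to0$, which is negative by \eqref{gap}.
\item On the third, it follows from \eqref{ray}, because \eqref{gap} remains true with $p'$ in place of $p_0$.
\end{itemize}
Lemma \ref{up} gives the upper bound for every $\gamma$.

Now fix $p\in(p_0,p')$, so that $H_b(\pi^*,p)>r/p$. By \eqref{nu0}, inequality \eqref{sub} holds with $\pi=\pi^*$ and $\gamma=0$ if we choose first $\Delta$ and then $\nu>0$ small. For $\gamma=0$ we also have $\phi(1-\Delta)<(1-\Delta')^p$. Both inequalities are strict, so they persist for $\gamma\le\gamma_0$. Lemma \ref{low} gives the lower bound, and Lemma \ref{jump} gives the last statement.\hfill$\diamond$

\medskip
\noindent{\bf Proof of Proposition \ref{numbers}:}
Here $\theta^2=25/36$ and $\eps<10^{-3}$.

{\it Let $\beta'(0)\ge7$.} Since $d\le g$, the function $\bar u=(1+\theta^2/(2r))w$ satisfies \eqref{ric}. In the notation of \eqref{Rp}, and because $2\lambda\le\theta^2+2r$, Lemma \ref{power} gives
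\[
2N-(b-\lambda)y\ge(b+\lambda)y-2\lambda L-(\theta^2+2r)w_0\ge(b+\lambda)y-(\theta^2+2r)\kappa .
\]
Write $g'(\kappa)=b_1e^{-a\kappa}$, where $b_1>1.749$. Then
\[
(b+\lambda)y=\int_0^\kappa(b_1e^{-as}+\lambda e^{as})\,ds\ge2\sqrt{b_1\lambda}\,\kappa>0.748\,\kappa,
\]
while $\theta^2+2r<0.735$. So $R'<0$, and \eqref{Lf} and Lemma \ref{bump} give \eqref{loss}.

{\it Let $\beta'(0)=1/2$.} Apply Lemma \ref{up} with $b=1/8$, $p_0=3/20$, $p'=1/6$, and $n(\xi)=\min(20\xi/3,\,4\xi+2)$ on $(0,1]$. The outer pieces satisfy \eqref{sup} by \eqref{ray}, since
\[
\max_\pi H_b(\pi,p_0)<0.133<r/p_0,\qquad \max_{\pi\le1}H_b(\pi,p')<0.116<r/p' .
\]
On the middle piece $[3/4,1]$, the left side of \eqref{sup} is at most $\zeta-0.36\zeta^2-0.12$, which is negative for $\zeta\le1/8$.

Next apply Lemma \ref{low} with $p=0.16$, $\pi=2$, $\Delta=0.1$ and $\nu=0.004$. Now $b=g'(0)\in[0.1249,0.125]$. For $1.8\le s\le2.25$,
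\[
H_b(s,p)\ge0.08+0.0449s-0.00945s^2\ge0.13=r/p+0.005 .
\]
So \eqref{nu0} is at least $7.2\cdot10^{-4}$. The quadratic term of $\phi$ lowers the left side of \eqref{sub} by at most $\nu(0.05+0.09)=5.6\cdot10^{-4}$, so \eqref{sub} holds. Finally $\Delta'<0.100201$, which gives
\[
(1-\Delta)^p-(1-\Delta')^p<3.6\cdot10^{-5}<\nu\Delta^2 .
\]
Lemmas \ref{low} and \ref{jump} complete the proof.\hfill$\diamond$

\section{Costless adjustment}

When $\gamma=0$, conditions (P) and (S) say that a supersolution does not depend on $\kappa$.

\medskip
\noindent{\bf Proof of Theorem \ref{free}:}
Let $\lambda=\alpha'(0)$, and let $\tilde V$ be the value function for $\tilde\alpha(L)=\alpha(L)+b_0L$. As $V$ is increasing, it is a supersolution for $\tilde\alpha$, so $\tilde V\le V$.

{\it Suppose $\lambda\ge\Lambda(b_0)$.} We show that $\tilde V$ is a supersolution for $\alpha$. Let a $C^2$ function $\varphi$ touch $\tilde V$ from below at $w_0$. Then $\tilde V$ is differentiable at $w_0$, with derivative $\varphi'(w_0)\ge1$. For $\kappa\le w_0$ the two generators agree at $w_0$, so $\Lc_\kappa\varphi(w_0)\le0$.

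Apply Proposition \ref{key} to $\tilde V$ with $\kappa_0=w_0$ and this $\lambda$. With $R=-\varphi''(w_0)/\varphi'(w_0)$, the inequality $\Lc_{w_0}\varphi(w_0)\le0$ reads $R\ge2\theta^2N/g(w_0)^2$. We claim that
\[
R\ge0\qquad\hbox{and}\qquad b\big(1-g(w_0)R/\theta^2\big)\le\lambda .
\]
If $b\ge\lambda$, this follows from part (i). If $b<\lambda$, part (ii) gives either $N\ge0$ or a payout point, and each forces $R\ge0$. The second inequality is then clear. By \eqref{dk} and the monotonicity of $g$, $g'$ and $\alpha'$, the claim shows that $\Lc_\kappa\varphi(w_0)$ is nonincreasing for $\kappa\ge w_0$. So (H) holds for $\alpha$, and $V\le\tilde V$.

{\it Suppose $\lambda<\Lambda(b_0)$.} Choose $b\in(r,b_0]$ with $\lambda<\ell(b)$. For $j\ge1$, consider the technologies
\[
g_\infty(\kappa)=b(1-e^{-\kappa}),\qquad g_j(\kappa)=g_\infty(\kappa)+\frac{b_0-b}{j}(1-e^{-j\kappa}),
\]
so that $g_j'(0)=b_0$. Since $g_j$ produces each level of earnings of $g_\infty$ with no more capital, its value function $V_j$ is a supersolution for $g_\infty$. Theorem \ref{below}, applied to $g_\infty$, gives $V_j(w)\ge cw^p$ on $(0,1]$ for all $j$. Its proof also gives $p'>p$ with $H_b(\pi,p')\le r/p'$ for $\pi\le1$.

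Let $a_j=(b_0-b)/(bj)$ and $\psi=(w+a_j)^{p'}$. Since $g_j(\kappa)\le b(\kappa+a_j)$, the generator for $(g_j,\tilde\alpha)$ satisfies $\Lc_\kappa\psi(w)\le0$ when $\kappa\le w$. By \eqref{dk} this extends to $\kappa>w$, because $\tilde\alpha'\ge b_0\ge g_j'$.

For a large $C$ independent of $j$, the function equal to $\min(C\psi,w+b_0/r)$ for $w\le1$, and to $w+b_0/r$ for $w>1$, is therefore a supersolution for $(g_j,\tilde\alpha)$. Thus $\tilde V_j(w)\le C(w+a_j)^{p'}$ on $(0,1]$. Taking $w$ small and then $j$ large gives $\tilde V_j(w)<V_j(w)$.\hfill$\diamond$

\section{Appendix}

\subsection{Proof of Lemma \ref{verif}}

{\it Upper bound.} Let $W$ be a supersolution and $0<\delta'<\delta$. Take smooth probability densities $\rho_1$ and $\rho_2$ with compact supports in $(\delta,2\delta)$ and $(0,\delta')$, and set
\[
\hat W(w,\kappa)=\iint W(w+s,\kappa+t)\rho_1(s)\rho_2(t)\,ds\,dt .
\]
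This function is smooth and nonnegative near $S$. It satisfies $\hat W_w\ge1$, $\hat W_\kappa\le0$ and $\eps\hat W_w+\hat W_\kappa\ge0$.

Fix $t$ and integrate the distributional inequality $\Lc_{\kappa+t}W(\cdot,\kappa+t)\le0$ against $\rho_1(\cdot-w)$. Since $t<s$, the debt at $(w+s,\kappa+t)$ is at most $(\kappa-w)^+$. As $W_w\ge0$, the inequality survives when the interest term is replaced by $\alpha((\kappa-w)^+)$. Replacing $g(\kappa+t)$ by $g(\kappa)$ then creates an error $O(\delta')$, uniformly on bounded sets for fixed $\delta$. Integrating in $t$, we obtain
\[
\Lc_\kappa\hat W\le C(j,\delta)\,\delta'\qquad\hbox{on }S\cap\{w+\kappa\le j\}.
\]

Take an admissible strategy started at $z\in S$, and let $\tau_j$ be the minimum of $\tau_0$, $j$ and the first time at which $w+\kappa>j$. Each jump of the state is a net purchase or sale, followed by a fall in $w$ at least equal to the dividend, and both moves stay in $S$. By the gradient inequalities, the controls lower $\hat W$ by at least the dividends paid. It\^o's formula gives
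\[
\E\int_{[0,\tau_j]}e^{-rt}\,dZ_t\le\hat W(z)+C(j,\delta)\,\delta'/r .
\]
Let $\delta'\to0$, then $\delta\to0$, then $j\to\infty$. This proves the bound on $V$.

If (P) is only assumed for $\kappa+h\le w$, we still have $\hat W_\kappa\le0$ on $\{\kappa\le w\}$, again because $t<s$. A self-financed strategy buys only in this set, so the same proof bounds $V^{\rm sf}$.

{\it Properties of $V$.} The function $w+\bar g/r$ is a supersolution, so it bounds $V$. Selling all assets and paying out the proceeds gives $V\ge w-\eps\kappa$. Properties (D), (P) and (S) follow by adding a dividend, a purchase or a sale at time $0$ to an arbitrary strategy.

For (H), let $\eps\kappa<w_1<w<w_2$. Wait until equity leaves $(w_1,w_2)$, and then follow a nearly optimal strategy from the end point reached. This shows that $V(w,\kappa)$ dominates the expected discounted value of $V(\cdot,\kappa)$ at the exit time. That expectation solves $\Lc_\kappa f=0$ with the end values of $V(\cdot,\kappa)$, which is (H).\hfill$\diamond$

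\end{document}
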